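\documentclass[letterpaper,twocolumn,prl]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Pre}{Pre}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A comparison proof of stable synchrony in networks of
pulse-coupled oscillators with delayed inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Timme, Wolf, and Geisel showed that synchrony is stable on every
directed network of identical pulse-coupled oscillators with a concave
potential, equal total inhibition, and a common positive delay shorter
than the free period. Their proof computes a linear operator for each
order in which pulses can arrive. We obtain the theorem from one
inequality: an inhibitory pulse that comes earlier costs no more phase.
The exact period map therefore preserves order, and every small
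perturbation is trapped between two time shifts of the synchronous
orbit. The proof uses no derivatives and no matrices. It gives nonlinear
stability in an explicit neighborhood that depends only on the delay.
\end{abstract}

\maketitle

Neurons, heart cells, and fireflies coordinate their rhythms by
exchanging brief pulses \cite{Mirollo}. When the pulses are delayed,
inhibition can hold a population in synchrony \cite{Ernst,Gerstner}. On
a network of arbitrary structure this is not obvious. All pulses reach a
unit at the same instant in the synchronous state, so the slightest
perturbation may put them in any order, and the response of the unit
depends on that order.

Timme, Wolf, and Geisel \cite{TWG} proved stability for all
connectivities. They sort the pulses received by each oscillator, expand
the resulting recursion to first order by induction, and check that
every matrix so obtained is stochastic. The later accounts
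\cite{TGW,TW} take the same route, and Ref.~\cite{TW} adds asymptotic
stability for strongly connected networks. Two nonlinear approaches are
close to ours. Jahnke, Memmesheimer, and Timme \cite{JMT} (see also
\cite{MT}) pair the events of two trajectories and use the mean value
theorem to write each new phase shift as a weighted average of old ones.
They assume that no two events coincide, which excludes synchrony.
Nishimura and Friedman \cite{NF} bound the spread of phases near
synchrony through worst-case inputs, for a different class of
interactions in which a pulse resets small phases to zero.

In this Letter, we prove the stability theorem of Ref.~\cite{TWG} by
comparison. The setting is the same: the potential is concave, all
oscillators receive the same total inhibition, the delay is positive and
shorter than the free period, and the graph is otherwise arbitrary. We
show that the exact period map is monotone near synchrony. It then needs
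to be evaluated only on uniform perturbations, which it leaves fixed.
After the proof we derive, as consequences, the statements of
Ref.~\cite{TWG} on first order operators and on convex potentials, and
we determine when perturbations decay.

The model consists of $N$ oscillators with phases
$\phi_i\in(-\infty,1]$ that grow at unit speed. On reaching $1$, an
oscillator $j$ fires and restarts from $0$. Its pulse arrives a time
$\tau\in(0,1)$ later at each $i$ with $j\in\Pre(i)$, where it replaces
$\phi_i$ by $h(\phi_i,\eps_{ij})$, with
\begin{equation}
h(\phi,e):=U^{-1}(U(\phi)+e).
\end{equation}
There are no self-connections, and the couplings obey
\begin{equation}
\eps_{ij}<0\ \ \text{for } j\in\Pre(i),\qquad
\sum_{j\in\Pre(i)}\eps_{ij}=\eps<0
\end{equation}
for every $i$. The potential $U$ is continuous, strictly increasing, and
concave, with $U(0)=0$ and $U(1)=1$. Smoothness and strict concavity,
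assumed in Ref.~\cite{TWG}, are not needed. Concavity gives
$U(\phi)\le\phi$ for $\phi\le0$, so $h(\phi,e)$ is defined for all
$e\le0$. It is strictly increasing in $\phi$, and
\begin{equation}
\label{eq:add}
h(h(\phi,e),e')=h(\phi,e+e').
\end{equation}
Simultaneous pulses thus add, in whichever order they are applied.

In the synchronous state every oscillator receives the total input
$\eps$ at phase $\tau$ and drops to $\beta:=h(\tau,\eps)$, so the period
is $T=\tau+1-\beta$. As in Ref.~\cite{TWG}, we place $t=0$ midway
between firing and reception. In the perturbed state
$\bd=(\delta_1,\ldots,\delta_N)$, oscillator $i$ has fired early by
$\delta_i$:
\begin{equation}
\label{eq:state}
\phi_i(0)=\frac{\tau}{2}+\delta_i,\qquad
\text{its pulses are due at } \frac{\tau}{2}-\delta_i,
\end{equation}
and no other pulses are in transit. We prove the following theorem.
\textit{If}
\begin{equation}
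\label{eq:cube}
\max_i|\delta_i|<\rho:=\tfrac12\min\{\tau,1-\tau\},
\end{equation}
\textit{then the state at time $T$ again has the form (\ref{eq:state}),
and its perturbation $\bd(T)$ satisfies}
\begin{equation}
\label{eq:main}
\min_j\delta_j\le\delta_i(T)\le\max_j\delta_j
\qquad\textit{for all } i.
\end{equation}
\textit{Hence $\max_i|\delta_i(nT)|\le\max_i|\delta_i|$ for all $n\ge0$,
and the synchronous state is stable.}

The proof starts from a single pulse. Let $e\le0$, $s\ge0$, and
$\phi+s\le1$, and put $\psi=h(\phi,e)\le\phi$. By concavity,
$U(\phi+s)-U(\phi)\le U(\psi+s)-U(\psi)$. Since $U(\psi)=U(\phi)+e$,
this reads $U(\phi+s)+e\le U(\psi+s)$, or
\begin{equation}
\label{eq:key}
h(\phi+s,e)\le h(\phi,e)+s.
\end{equation}
On the left the oscillator waits for a time $s$ and then receives the
pulse. On the right it receives the pulse and then waits.

Now let $t_*:=\tau/2+\rho$. By (\ref{eq:cube}), all pulses in transit
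arrive during $(0,t_*)$. No oscillator fires in $[0,t_*]$, because
pulses only lower phases and so $\phi_i(t)<\tau+2\rho\le1$. Thus
$\phi_i(t_*)$ arises from $\phi_i(0)$ by waits and jumps, all of which
are increasing maps. Raising $\phi_i(0)$ therefore raises $\phi_i(t_*)$.
Moving a pulse to an earlier time cannot lower $\phi_i(t_*)$: use
(\ref{eq:key}) to move it through a wait, and (\ref{eq:add}) to pass any
pulse that it meets. But increasing $\delta_j$ does only these two
things. It raises the initial phase of $j$ and makes the pulses of $j$
earlier. So on the cube (\ref{eq:cube}),
\begin{equation}
F_i(\bd):=\phi_i(t_*)-\beta-\rho
\end{equation}
\textit{is a nondecreasing function of every $\delta_j$.}

For a uniform perturbation $c\one=(c,\ldots,c)$, each oscillator drops
from $\tau$ to $\beta$ at time $\tau/2-c$, so $F_i(c\one)=c$. With
$m=\min_j\delta_j$ and $M=\max_j\delta_j$, we obtain
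\begin{equation}
\label{eq:sandwich}
m=F_i(m\one)\le F_i(\bd)\le F_i(M\one)=M.
\end{equation}
After $t_*$, free motion brings oscillator $i$ to threshold at time
$t_*+1-\phi_i(t_*)=T-\tau/2-F_i(\bd)$. By (\ref{eq:sandwich}) these
times lie in $(T-\tau,T)$, so none of the new pulses arrives by time
$T$. The state at $T$ is therefore (\ref{eq:state}) with
$\bd(T)=F(\bd)$. This is (\ref{eq:main}). Since $\bd(T)$ again satisfies
(\ref{eq:cube}), the bound can be iterated, and the proof is complete.

The form (\ref{eq:state}) of the initial state is no restriction. The
comparison treats initial phases and arrival times separately. If each
of them is advanced by its own amount in $[m,M]\subset(-\rho,\rho)$, the
same argument leads at time $T$ to a state (\ref{eq:state}) with all
$\delta_i\in[m,M]$. A small perturbation applied while no pulse is in
transit just shifts the next firing times, and also leads to
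(\ref{eq:state}).

The first order statement of Ref.~\cite{TWG} follows for all operators
at once. Adding $c$ to every $\delta_j$ changes neither the phase at the
first arrival nor the gaps between arrivals, and it adds $c$ to the last
wait before $t_*$. Within the cube, therefore,
\begin{equation}
\label{eq:shift}
F(\bd+c\one)=F(\bd)+c\one.
\end{equation}
Let $U$ be $C^2$ with $U'>0$ and $U''<0$. On the open cone of
perturbations with a given strict rank order, $F$ is a fixed composition
of $C^2$ maps. Its Jacobian $A$ at zero is the operator of
Ref.~\cite{TWG}, and $A\bd=\lim_{\lambda\downarrow0}F(\lambda\bd)/\lambda$
on the cone. Increasing one $\delta_j$ slightly within the cone gives
$A_{ij}\ge0$, and (\ref{eq:shift}) gives $A\one=\one$. So no $A$
increases the maximum norm of any vector. When all presynaptic
$\delta_j$ vanish, the $i$th component of the composition is
$h(\tau+\delta_i,\eps)-\beta$, which gives the common diagonal entry
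$A_{ii}=U'(\tau)/U'(\beta)<1$.

Reference \cite{TWG} also treats excitation, $\eps_{ij}\ge0$, with a
convex $C^2$ potential, $U'>0$, and subthreshold total input
$\eps<1-U(\tau)$. Then $\beta<1$, and the theorem holds with
$\rho=\frac12\min\{\tau,1-\beta\}$. To see this, continue $U$ beyond $1$
by its tangent and suspend the threshold until $t_*$. Inequality
(\ref{eq:key}) holds for $e\ge0$, because now $\psi\ge\phi$ and the
increments of $U$ are nondecreasing. We get (\ref{eq:sandwich}) as
before, and with it $\phi_i(t_*)<\beta+2\rho\le1$. Phases only rise
during $[0,t_*]$, so the threshold was never reached and suspending it
changed nothing. The step from $t_*$ to $T$ is the same.

Returning to inhibition, we can also decide when perturbations decay.
Call an oscillator a root if every other one can be reached from it
along directed connections. \textit{If $U$ is strictly concave and a
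root exists, then for every $\bd$ satisfying (\ref{eq:cube}), $\bd(nT)$
converges to a uniform perturbation, that is, to a time shift of the
synchronous state.} This includes the strongly connected networks of
Ref.~\cite{TW}. The role of the graph condition in this model was
identified by Timme \cite{Timme}, and the argument below is of a kind
familiar from consensus problems \cite{Moreau}.

Strict concavity makes (\ref{eq:key}) strict for $e<0$ and $s>0$. Then
$F_i$ is strictly increasing in $\delta_j$ for each
$j\in\Pre(i)\cup\{i\}$, so $F_i(\bd)$ can equal the maximum of $\bd$
only if all these $\delta_j$ do. The same holds for the minimum. Also,
$F$ is continuous: for small $c>0$, monotonicity and (\ref{eq:shift})
show that changing each $\delta_j$ by at most $c$ changes each $F_i$ by
at most $c$. By (\ref{eq:main}), the maximum and minimum of $\bd(nT)$
have limits $M^*$ and $m^*$, and the sequence has an accumulation point
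$\bd^*$ in the cube. Every iterate $F^k(\bd^*)$ is an accumulation point
too, so it has maximum $M^*$ and minimum $m^*$. Choose $i$ where
$F^{N-1}(\bd^*)$ is maximal and go back $N-1$ steps. We find
$\delta_j^*=M^*$ for every $j$ from which $i$ can be reached, in
particular for a root $r$. Likewise $\delta_r^*=m^*$. Hence $M^*=m^*$,
as claimed. A root is also necessary. Without one, at least two strongly
connected components receive no input from outside, and different
uniform shifts of these two persist forever.

Our ingredients have a history. Inequality (\ref{eq:key}) says that a
common inhibitory pulse does not widen a phase difference. This property
is offered in Ref.~\cite{TGW} as an intuitive explanation for homogeneous
global coupling, and it underlies the weighted averages of
Ref.~\cite{JMT}. That monotone maps obeying (\ref{eq:shift}) do not
expand the maximum norm is an observation of Crandall and Tartar
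\cite{CT}. The step added here is to read (\ref{eq:key}) as a rule for
moving a pulse in time, and to use (\ref{eq:add}) to carry it past the
others. This replaces the sorting of pulses, the inductive expansion,
and the computation of matrix elements in Refs.~\cite{TWG,TGW,TW}. It
also needs neither the pairing of events nor the derivative bounds of
Ref.~\cite{JMT}, so the order of arrival is free to change from one
period to the next.

The conclusion is stronger than the original one as well. A first order
bound that allows equality leaves open whether higher order terms
accumulate over many periods, whereas (\ref{eq:main}) is exact. For
inhibition it holds in a neighborhood that is independent of the
network, its size, the coupling strength, and the potential. The result
remains local: it does not address the irregular activity that was found
numerically in Ref.~\cite{TWG} to coexist with synchrony.

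\end{document}
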